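\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Sf}{\mathbb{S}^{2}}
\newcommand{\Sn}{\mathbb{S}^{n}}
\newcommand{\abs}[1]{\left\vert#1\right\vert}
\newcommand{\norm}[1]{\left\Vert#1\right\Vert}
\newcommand{\dm}{d_{\max}}
\DeclareMathOperator{\sn}{sn}
\DeclareMathOperator{\cs}{cs}
\DeclareMathOperator{\Ric}{Ric}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\tr}{tr}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{hypothesis}[theorem]{Hypothesis}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title[The sharp gradient constraint]{The sharp gradient constraint for optimal transport on the sphere}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Hamfeldt and Turnquist stabilize numerical methods for optimal transport on the sphere by adding a constraint $\norm{\nabla u}\le R$ to a Monge-Amp\`ere type equation. We find the smallest $R$ that is valid for all densities with $\lambda\le f_1(x)/f_2(y)\le\Lambda$. With $t_*=\sqrt{(\Lambda-1)(1-\lambda)}/(1+\sqrt{\lambda\Lambda})$, it is $2\arctan t_*$ for the squared geodesic cost and $t_*/2$ for the reflector antenna cost. Both values come from one sharp bound on the distance travelled under the optimal map. This bound is the same for all smooth, uniformly convex functions of the distance, and it holds on every closed surface of curvature at least one. In every dimension, under a lower Ricci curvature bound, we obtain the sharp bounds in terms of $\Lambda/\lambda$ and in terms of $\Lambda$ alone. The densities need only be measurable, and no Ma-Trudinger-Wang condition is assumed.
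\end{abstract}

\maketitle

This article concerns how far mass can travel under optimal transportation on the sphere. For probability densities $f_1$ and $f_2$, the optimal map $T:\Sf\to\Sf$ minimizes
\[ \int_{\Sf} c(x,T(x))f_1(x)\,dx \]
among maps that push $f_1$ forward to $f_2$. The two costs most used in applications are $c(x,y)=\frac12d(x,y)^2$, where $d$ is the geodesic distance, and the reflector antenna cost $c(x,y)=-\log\norm{x-y}$. In both cases $T$ is determined by the gradient of a potential $u$, which solves an equation of Monge-Amp\`ere type.

Hamfeldt and Turnquist~\cite{HT} obtain stable approximations of this equation by building into it an \emph{a priori} bound $\norm{\nabla u}\le R$. The number $R$ must be chosen before the solution is known. For the squared geodesic cost they take $R>\pi$, which admits the gradients of length $\pi$ at which the equation is singular. For the logarithmic cost they refer to a constant from~\cite{Loeper}. We ask how small $R$ can be, given bounds
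\begin{equation}\label{eq:ratio}
\lambda\le \frac{f_1(x)}{f_2(y)}\le\Lambda \quad\text{for almost every } (x,y).
\end{equation}

The basic gradient estimate on the sphere is due to Delano\"e and Loeper~\cite{DL}, who proved that $\norm{\nabla u}\le\pi-\epsilon(\Lambda)$ for the squared geodesic cost. Loeper~\cite[Propositions~5.2 and~6.1]{Loeper} extended it to rougher sources and to the logarithmic cost. These estimates are designed to keep the map away from the singularity of the cost, and they do not aim at the best constant. For the squared chordal cost, Kitagawa and Warren~\cite{KW} control the map when the logarithms of the densities have small gradients, or when the Wasserstein distance is small.

In Euclidean space, Bouchitt\'e, Jimenez, and Rajesh~\cite{BJR} bound the displacement by a fractional power of the transport cost. For log-Lipschitz perturbations of uniformly log-concave measures, Khudiakova, Maas, and Pedrotti~\cite{KMP} found the sharp bound on the distance $W_\infty$, using a coupling other than the optimal map. Dimension-free bounds on increments of Brenier maps appear in~\cite{GS,Gwozdz}, the second of which uses a two-point reflection argument. For the linearized problem, which is Poisson's equation, sharp gradient bounds under a curvature condition are known through coupling by reflection~\cite{Wu}.

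We know of no earlier sharp bound for the optimal map under~\eqref{eq:ratio}. There are three obstacles. (1)~The densities are only bounded, so the equation cannot be differentiated. (2)~The L\'evy-Gromov inequality shows that \emph{some} transport plan does no worse than a rotationally symmetric model, but the optimal map can do worse (Theorem~\ref{thm:notCaps}). (3)~Away from the round sphere, optimal maps can be discontinuous even in positive curvature~\cite{Kim}, so one cannot reduce to smooth solutions.

In this article we prove that, on every closed surface with Gauss curvature at least one,
\begin{equation}\label{eq:main}
\tan\frac{d(x,T(x))}{2}\le t_*(\lambda,\Lambda)\equiv\frac{\sqrt{(\Lambda-1)(1-\lambda)}}{1+\sqrt{\lambda\Lambda}}
\end{equation}
whenever the cost is a smooth, uniformly convex function of the distance (Theorem~\ref{thm:surface}). Equality is attained on $\Sf$ for all $\lambda$ and $\Lambda$. For example, if $\abs{f_1(x)/f_2(y)-1}\le\epsilon\le1$, then no mass moves farther than $\arcsin\epsilon$. This determines the best $R$ for both costs (Theorem~\ref{thm:constraint}). On an $n$-manifold with $\Ric\ge n-1$, we show that an equatorial band of $\Sn$ of width $d(x,T(x))$ covers at most the fraction
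\[ \vartheta\equiv\frac{\sqrt\Lambda-\sqrt\lambda}{\sqrt\Lambda+\sqrt\lambda} \]
of $\Sn$, and that only the round sphere attains equality. When $\Ric\ge0$, and on convex bodies, the displacement is at most $\vartheta$ times the diameter (Theorems~\ref{thm:general} and~\ref{thm:sharp}).

The plan of bounding a full modulus of continuity by that of a one-dimensional model is borrowed from Andrews and Clutterbuck~\cite{AC}, and our use of Jacobi fields follows~\cite{CMS}. The new ingredient is an inequality among the Jacobians of three maps that move a point along the same geodesic (Lemma~\ref{lem:jacobians}). It allows the two-point argument to be carried out by comparing masses, with no regularity theory.

\section{Background}\label{sec:background}

\subsection{The constrained equation}
For either cost on $\Sf$, let $T(x,p)$ solve $\nabla_xc(x,T)=-p$, and put
\[ A(x,p)=\nabla^2_{xx}c(x,T(x,p)),\qquad H(x,p)=\abs{\det\nabla^2_{xy}c(x,T(x,p))}\frac{f_1(x)}{f_2(T(x,p))}. \]
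Let $\det^+$ agree with the determinant on positive semidefinite matrices and be negative on all other symmetric matrices. The equation introduced in~\cite{HT} is
\begin{equation}\label{eq:modified}
\max\left\{F^+[u],\ \norm{\nabla u}-R\right\}=0,
\end{equation}
where
\[ F^+[u]=-{\det}^+\left(\nabla^2u+A(x,\nabla u)\right)+H(x,\nabla u). \]
An upper semicontinuous function $U$ is a viscosity subsolution if, whenever $\phi$ is smooth and $U-\phi$ has a local maximum, the lower semicontinuous envelope of the operator in~\eqref{eq:modified} is non-positive on $\phi$ at that point. Supersolutions are defined symmetrically, and a solution is both.

The following result is needed only in Section~\ref{sec:constraint}.

\begin{theorem}[Regularity {\cite[Theorem~2.4 and Section~2.2]{Loeper}}]\label{thm:loeper}
If $f_1,f_2\in C^\infty(\Sf)$ are positive, then for either cost the potential $u$ is smooth. It satisfies $F^+[u]=0$ and $\nabla^2u+A(x,\nabla u)>0$.
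\end{theorem}

\subsection{Hypotheses}
Our estimates hold in the following more general setting.

\begin{hypothesis}[Conditions on the space]\label{hyp:space}
The space $X$ is a closed, connected Riemannian $n$-manifold or a convex body in $\R^n$. It carries a probability measure $m=e^{-V}\mathrm{vol}$ with $V$ smooth. There are real numbers $N\ge n$, $\kappa$, and $\Delta$, with $N>1$, such that:
\begin{enumerate}
\item[(a)] $\Ric+\nabla^2V-\dfrac{dV\otimes dV}{N-n}\ge(N-1)\kappa$. If $N=n$, this means that $V$ is constant and $\Ric\ge(n-1)\kappa$.
\item[(b)] $\diam X\le\Delta$, and $\Delta\le\pi/\sqrt\kappa$ if $\kappa>0$.
\end{enumerate}
\end{hypothesis}

By the Bonnet-Myers theorem, a closed manifold with $n\ge2$ and $\Ric\ge n-1$ qualifies with $(N,\kappa,\Delta)=(n,1,\pi)$. We write $\sn$ for the solution of $y''+\kappa y=0$ with $y(0)=0$ and $y'(0)=1$, and we set $\cs=\sn'$.

\begin{hypothesis}[Conditions on cost and densities]\label{hyp:data}
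\mbox{}
\begin{enumerate}
\item[(a)] The cost is $c(x,y)=\ell(d(x,y))$, where $\ell\in C^\infty(\R)$ is even and $\ell''>0$.
\item[(b)] The functions $f_1\ge0$ and $f_2>0$ are probability densities with respect to $m$, and~\eqref{eq:ratio} holds with $0\le\lambda\le1\le\Lambda<\infty$.
\end{enumerate}
\end{hypothesis}

The logarithmic cost will be reduced to this case in Lemma~\ref{lem:log}.

\subsection{Potentials and the area formula}
The $c$-transform of a continuous function $w$ is $w^c(y)=\max_x\{-c(x,y)-w(x)\}$. A function is \emph{$c$-convex} if it is a $c$-transform, and then $w=w^{cc}$. We write $y\in\partial^cw(x)$ when $x$ minimizes $w+c(\cdot,y)$ over $X$, that is, when $w(x)+w^c(y)=-c(x,y)$. We will use four standard facts.

\begin{enumerate}
\item[(F1)] A $c$-convex function $w$ is Lipschitz and semiconvex. At almost every point it has a second-order Taylor expansion, and $\nabla w$ is differentiable there relative to its domain, with symmetric derivative $\nabla^2w$~\cite[Theorem~14.1]{Villani}.
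\item[(F2)] If a $c$-convex function $w$ is differentiable at an interior point $x$, then $\partial^cw(x)$ is a single point $y$, and $\norm{\nabla w(x)}=\ell'(d(x,y))$~\cite{McCann}. Applying this to $w^c$ shows that almost every $y$ lies in $\partial^cw(x)$ for exactly one $x$.
\item[(F3)] If $x$ is in the cut locus of $y$, then the centered second difference quotients of $d(\cdot,y)^2$ at $x$ are not bounded below~\cite[Proposition~2.5]{CMS}.
\item[(F4)] Let $E\subset X$ be measurable and let $\Xi:E\to X$ be differentiable relative to $E$. Define $J_\Xi=e^{V-V\circ\Xi}\abs{\det d\Xi}$. Then
\[ \int_EJ_\Xi\,dm=\int_X\#\,\Xi^{-1}(y)\,dm(y). \]
Up to a null set, $\{J_\Xi>0\}$ is a countable union of measurable sets on which $\Xi$ is injective~\cite[3.1.8, 3.2.2, 3.2.5]{Federer}.
\end{enumerate}

By Kantorovich duality~\cite[Theorem~5.10]{Villani}, there is a $c$-convex \emph{potential} $u$ such that every optimal plan is concentrated on $\{(x,y)\mid y\in\partial^cu(x)\}$. We fix one, write $v=u^c$, and set
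\[ \dm=\max\{d(x,y)\mid x\in X,\ y\in\partial^cu(x)\}. \]
By (F2), $d(x,T(x))\le\dm$ and $\norm{\nabla u}\le\ell'(\dm)$ almost everywhere. The densities enter our argument only through the next lemma.

\begin{lemma}[Volume distortion]\label{lem:volume}
For every Borel set $E\subset X$,
\[ \lambda\, m(E)\le m(\partial^cu(E))\le\Lambda\, m(E). \]
\end{lemma}
\begin{proof}
By (F2), $\int_Ef_1\,dm=\int_{\partial^cu(E)}f_2\,dm$. In terms of essential bounds, \eqref{eq:ratio} says that $\sup f_1\le\Lambda\inf f_2$ and, if $\lambda>0$, that $\lambda\sup f_2\le\inf f_1$. Since $\inf f_1\le1\le\sup f_1$, we have $\inf f_2>0$, and $\sup f_2<\infty$ when $\lambda>0$. Both inequalities follow.
\end{proof}

We also recall the $c$-convex form of Aleksandrov's comparison argument.

\begin{lemma}[Comparison]\label{lem:comparison}
If $w$ is $c$-convex and $\Omega=\{w>u\}$, then $\partial^cw(\Omega)\subset\partial^cu(\Omega)$.
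\end{lemma}
\begin{proof}
Let $x\in\Omega$ and $y\in\partial^cw(x)$, and let $x_1$ minimize $u+c(\cdot,y)$. Then
\[ u(x_1)+c(x_1,y)\le u(x)+c(x,y)<w(x)+c(x,y)\le w(x_1)+c(x_1,y), \]
so $x_1\in\Omega$.
\end{proof}

\section{Modulus of Continuity}\label{sec:modulus}
Throughout this section, Hypotheses~\ref{hyp:space} and~\ref{hyp:data} hold and $\diam X<\Delta$.

\subsection{Profiles and barriers}
In the extremal examples, mass moves along meridians, and each value $D$ of the displacement below the maximum occurs at two points of a meridian. If these points are a distance $\rho$ apart, then together with their images they span a segment of length $L=\rho+D$. We describe a model by giving $D$ as a function of $L$.

\begin{definition}[Profile]\label{def:profile}
Let $0<D_*<\Delta$. A \emph{profile} is a continuous function $D:[D_*,\Delta]\to[0,D_*]$ that satisfies $D(D_*)=D_*$ and $D(\Delta)=0$, and is smooth with $D'<0$ on $(D_*,\Delta)$.
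\end{definition}

We abbreviate
\[ D=D(L),\qquad \rho=L-D(L),\qquad a=-D'(L)>0. \]
Note that $\rho$ is an increasing homeomorphism of $[D_*,\Delta]$ onto $[0,\Delta]$. For $L\in(D_*,\Delta)$ and $\nu,\tau\ge0$, define
\begin{equation}\label{eq:Phi}
\Phi_L(\nu,\tau)=(1+a+a\nu)\left(\frac{\sn\rho+\tau\sn D}{\sn L}\right)^{N-1}.
\end{equation}

\begin{definition}[Barrier]\label{def:barrier}
When $\lambda>0$, a profile is a \emph{barrier} if, for all $L\in(D_*,\Delta)$ and $\nu,\tau>0$,
\[ \Phi_L(\nu,\tau)>\Lambda\quad\text{or}\quad\Phi_L(1/\nu,1/\tau)>1/\lambda. \]
When $\lambda=0$, it is a barrier if $\Phi_L(0,0)>\Lambda$ for all $L\in(D_*,\Delta)$.
\end{definition}

This condition does not involve the cost. The cost appears only in the associated modulus $\Psi:[0,\Delta]\to\R$, which is defined by
\[ \Psi(0)=0,\qquad\Psi'(\rho(L))=\ell'(D(L)). \]

\begin{theorem}[Modulus of continuity]\label{thm:modulus}
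If $D$ is a barrier, then
\[ \abs{u(x)-u(z)}\le\Psi(d(x,z))\quad\text{for all }x,z\in X, \]
and $\dm\le D_*$.
\end{theorem}

The proof rests on three lemmas about the function
\[ w(x)=\max_{z\in X}\{u(z)-\Psi(d(x,z))\}. \]
Clearly $w\ge u$. We must show that the relatively open set $\Omega=\{w>u\}$ is empty.

\subsection{Four points on a geodesic}
For $0\le L\le\Delta$, let
\[ k(L)=\min_{0\le r\le L}\{\Psi(r)+\ell(L-r)\}. \]
The derivative in $r$ of the expression in braces is $\ell'(\rho^{-1}(r)-r)-\ell'(L-r)$, which has the sign of $\rho^{-1}(r)-L$. The minimum is therefore attained at $r=0$ if $L\le D_*$, and at $r=\rho(L)$ otherwise. Hence $k=\ell$ on $[0,D_*]$, while on $(D_*,\Delta)$ the function $k$ is smooth and
\begin{equation}\label{eq:k}
k(L)=\Psi(\rho)+\ell(D),\qquad k'(L)=\ell'(D)>0,\qquad k''(L)=-a\,\ell''(D)<0.
\end{equation}
Since $\Psi$ and $\ell$ are increasing on $[0,\Delta]$, and any two points are joined by a minimizing geodesic in $X$, we have
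\begin{equation}\label{eq:commute}
k(d(x,y))=\min_{z\in X}\{\Psi(d(x,z))+c(z,y)\}=\min_{z\in X}\{c(x,z)+\Psi(d(z,y))\}.
\end{equation}

\begin{lemma}[Structure of $w$]\label{lem:structure}
The function $w$ is $c$-convex, and
\begin{equation}\label{eq:w}
w(x)=\max_{y\in X}\{-v(y)-k(d(x,y))\}.
\end{equation}
Let $x\in\Omega$, let $y$ attain this maximum, and let $\gamma:[0,L]\to X$ be a unit speed minimizing geodesic from $x$ to $y$. Then $D_*<L<\Delta$, and
\[ \gamma(D)\in\partial^cw(x),\qquad y\in\partial^cu(\gamma(\rho)). \]
\end{lemma}
\begin{proof}
Substituting $u=v^c$ in the definition of $w$ and using the first identity in~\eqref{eq:commute} gives~\eqref{eq:w}. The second identity then shows that $w$ is the $c$-transform of $z\mapsto\min_y\{v(y)+\Psi(d(z,y))\}$.

We have $L\le\diam X<\Delta$. If $L\le D_*$, then $w(x)=-v(y)-c(x,y)\le u(x)$, which contradicts $x\in\Omega$. Thus $L>D_*$ and
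\[ w(x)=-v(y)-\Psi(\rho)-\ell(D). \]
Since $d(\gamma(D),y)=\rho$, equations~\eqref{eq:commute} and~\eqref{eq:w} give
\[ w(x_1)+c(x_1,\gamma(D))\ge-v(y)-\Psi(\rho)\quad\text{for all }x_1\in X, \]
with equality at $x_1=x$. This is the first inclusion. The second follows from
\[ u(\gamma(\rho))\le w(x)+\Psi(\rho)=-v(y)-c(\gamma(\rho),y)\le u(\gamma(\rho)). \qedhere \]
\end{proof}

Let $\Omega_0$ be the set of points of $\Omega\setminus\partial X$ at which $w$ is twice differentiable in the sense of (F1). It has full measure in $\Omega$. Fix $x\in\Omega_0$, take $y$ and $\gamma$ as in Lemma~\ref{lem:structure}, and put $e=\dot\gamma(0)$.

By~\eqref{eq:w}, the function $w+k(d(\cdot,y))$ has a minimum at $x$. Since $k$ is smooth near $L$ with $k'>0$, the function $d(\cdot,y)^2$ is touched from below at $x$ by a function with a second-order expansion. By (F3), $x$ is not in the cut locus of $y$. So $d(\cdot,y)$ is smooth near $x$, and no point of $\gamma$ is conjugate to $x$. The conditions for a minimum are
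\begin{equation}\label{eq:minimum}
\nabla w(x)=k'(L)e,\qquad \nabla^2w(x)+k''(L)\,e\otimes e+k'(L)\nabla^2_{xx}d(x,y)\ge0.
\end{equation}
Because $k''<0$ on $(D_*,\Delta)$, the first condition expresses $L$ and $e$ as smooth functions of $\nabla w(x)$. The maps
\[ P(x)=\exp_x(De),\qquad Z(x)=\exp_x(\rho e),\qquad Y(x)=\exp_x(Le) \]
are therefore well defined on $\Omega_0$ and differentiable relative to it. By Lemma~\ref{lem:structure},
\begin{equation}\label{eq:inclusions}
P(x)\in\partial^cw(x),\qquad Y(x)\in\partial^cu(Z(x)).
\end{equation}

\subsection{Jacobians}
All three Jacobians can be estimated by the same two numbers. One measures the stretching of $Y$ along the geodesic, and the other measures it across the geodesic.

\begin{lemma}[Three Jacobians]\label{lem:jacobians}
At each $x\in\Omega_0$ we have $J_Z>0$, and there are $\nu,\tau\ge0$ such that
\[ J_Y=\nu\tau^{N-1},\qquad J_P\ge\Phi_L(\nu,\tau). \]
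If $J_Y>0$, then also $J_Z/J_Y\ge\Phi_L(1/\nu,1/\tau)$.
\end{lemma}
\begin{proof}
\emph{Step 1: the differentials.} We use a parallel orthonormal frame along $\gamma$ whose last vector is $\dot\gamma$, and write tangent vectors as $\zeta=(\zeta^\perp,\zeta_n)$. Put
\[ \nabla^2w(x)=k'(L)\begin{pmatrix}B&b\\ b^T&b_0\end{pmatrix},\qquad\sigma=-\frac{k'(L)}{k''(L)}>0. \]
Differentiating $\nabla w=k'(L)e$ gives
\[ \nabla_\zeta e=B\zeta^\perp+b\,\zeta_n\in e^\perp,\qquad dL(\zeta)=-\sigma(b\cdot\zeta^\perp+b_0\zeta_n). \]
Let $C(t)$ and $S(t)$ be the matrices of normal Jacobi fields along $\gamma$ with $C(0)=S'(0)=I$ and $C'(0)=S(0)=0$, and set $W=C+SB$. The Jacobi field with initial value $\zeta$ and initial derivative $\nabla_\zeta e$ is $(W\zeta^\perp+Sb\,\zeta_n,\ \zeta_n)$. For a smooth function $\chi$, the differential of $x\mapsto\exp_x(\chi(L)e)$ is therefore $M(\chi(L),\chi'(L))$, where
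\[ M(t,s)=\begin{pmatrix}W(t)&S(t)b\\ -s\sigma b^T&1-s\sigma b_0\end{pmatrix}. \]
In particular,
\[ dP=M(D,-a),\qquad dZ=M(\rho,1+a),\qquad dY=M(L,1). \]

\emph{Step 2: the factor along the geodesic.} For $0<t\le L$, the matrix $Q(t)=S(t)^{-1}C(t)$ is the Hessian of $d(\cdot,\gamma(t))$ at $x$, restricted to $e^\perp$. The Wronskian identities $S^TS'=S'^TS$ and $S'^TC-S^TC'=I$ give $Q'=-(S^TS)^{-1}<0$. The second condition in~\eqref{eq:minimum} reads
\begin{equation}\label{eq:psd}
\begin{pmatrix}B+Q(L)&b\\ b^T&b_0-1/\sigma\end{pmatrix}\ge0.
\end{equation}
Hence $B+Q(t)>0$ for $0<t<L$, and $W=S(Q+B)$ is invertible there. Taking a Schur complement,
\[ \det M(t,s)=\left(1-s\beta(t)\right)\det W(t),\qquad \beta(t)=\sigma\left(b_0-b^T(B+Q(t))^{-1}b\right). \]
The function $\beta$ is non-increasing because $Q$ is decreasing. Moreover, \eqref{eq:psd} remains true with $Q(t)$ in place of $Q(L)$, so $\beta\ge1$. We define
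\[ \nu=\lim_{t\uparrow L}\beta(t)-1\ge0,\qquad\Theta(t)=e^{V(x)-V(\gamma(t))}\det W(t). \]
Then $\Theta$ is continuous on $[0,L]$ and positive on $[0,L)$, and $\beta\ge1+\nu$. It follows that
\begin{equation}\label{eq:three}
J_P\ge(1+a+a\nu)\,\Theta(D),\quad J_Z\ge(a+(1+a)\nu)\,\Theta(\rho)>0,\quad J_Y=\nu\,\Theta(L).
\end{equation}
The last formula is obtained by letting $t\uparrow L$ in $\det M(t,1)$.

\emph{Step 3: the factor across the geodesic.} Since $B$ is symmetric, so is $U=W'W^{-1}$. Write $V(t)$ for $V(\gamma(t))$. On $[0,L)$ we have $(\log\Theta)'=\tr U-V'$. The Riccati equation and Hypothesis~\ref{hyp:space}(a) give
\begin{align*}
(\log\Theta)''&=-\tr(U^2)-\Ric(\dot\gamma,\dot\gamma)-V''\\
&\le-\frac{(\tr U)^2}{n-1}-\frac{(V')^2}{N-n}-(N-1)\kappa\le-\frac{((\log\Theta)')^2}{N-1}-(N-1)\kappa.
\end{align*}
Here a term with zero denominator is omitted. Thus $j=\Theta^{1/(N-1)}$ satisfies $j''+\kappa j\le0$ and $j(0)=1$. Set $\tau=j(L)$. Since $L<\Delta$, Sturm comparison yields
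\[ j(t)\ge\frac{\sn(L-t)+\tau\sn t}{\sn L},\qquad0\le t\le L. \]
Inserting $t=D$ and $t=\rho$ in~\eqref{eq:three} proves the lemma.
\end{proof}

\begin{lemma}[Lower density bound]\label{lem:lower}
We have $J_Y\ge\lambda J_Z$ almost everywhere in $\Omega_0$.
\end{lemma}
\begin{proof}
Let $\mathcal N$ be a Borel null set containing $\partial X$ and all points where $u$ is not differentiable. Since $J_Z>0$, (F4) shows that $Z^{-1}(\mathcal N)$ is null. Let $E\subset\Omega_0\setminus Z^{-1}(\mathcal N)$ be a compact set on which $Z$ is injective. By (F2) and~\eqref{eq:inclusions}, $\partial^cu(Z(E))=Y(E)$. Then (F4) and Lemma~\ref{lem:volume} give
\[ \lambda\int_EJ_Z\,dm=\lambda\,m(Z(E))\le m(Y(E))\le\int_EJ_Y\,dm. \]
If $\{J_Y<\lambda J_Z\}$ had positive measure, then by (F4) and inner regularity it would contain such a set $E$ of positive measure. This is impossible.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:modulus}]
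We claim that $J_P>\Lambda$ almost everywhere in $\Omega_0$. If $\lambda=0$, this holds because $\Phi_L(\nu,\tau)\ge\Phi_L(0,0)$. If $\lambda>0$, then Lemmas~\ref{lem:jacobians} and~\ref{lem:lower} show that, almost everywhere, $J_Y>0$ and
\[ \Phi_L(1/\nu,1/\tau)\le J_Z/J_Y\le1/\lambda. \]
The barrier condition then forces $J_P\ge\Phi_L(\nu,\tau)>\Lambda$.

Suppose that $\Omega\neq\emptyset$, so that $m(\Omega)>0$. By (F2) and~\eqref{eq:inclusions}, almost every point has at most one preimage under $P$. Using (F4) and Lemmas~\ref{lem:comparison} and~\ref{lem:volume}, we find
\[ \Lambda\,m(\Omega)<\int_{\Omega_0}J_P\,dm\le m(\partial^cw(\Omega))\le m(\partial^cu(\Omega))\le\Lambda\,m(\Omega). \]
This contradiction shows that $w=u$, which is the first assertion.

Finally, let $y\in\partial^cu(x)$ with $\delta=d(x,y)>0$, and let $\gamma$ be a unit speed minimizing geodesic from $x$ to $y$. For $0<t<\delta$,
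\[ \ell(\delta)-\ell(\delta-t)\le u(\gamma(t))-u(x)\le\Psi(t). \]
Dividing by $t$ and letting $t\to0$ gives $\ell'(\delta)\le\Psi'(0)=\ell'(D_*)$. Hence $\delta\le D_*$.
\end{proof}

\section{Sharp Bounds}\label{sec:bounds}
It remains to construct barriers. In proving Theorems~\ref{thm:general} and~\ref{thm:surface}, we may assume that $\diam X<\Delta$. If $\kappa\le0$, we increase $\Delta$ slightly and pass to the limit. If $\kappa>0$, we multiply all distances by a factor $s<1$ and replace $\ell$ by $\ell(\cdot/s)$. This preserves both hypotheses and leaves $c$, $m$, and $u$ unchanged, and we then let $s\to1$.

\subsection{Bounds in every dimension}

\begin{theorem}[Displacement bounds]\label{thm:general}
Under Hypotheses~\ref{hyp:space} and~\ref{hyp:data},
\begin{align}
\int_0^{\dm/2}\cs^{N-1}t\,dt&\le\frac{\sqrt\Lambda-\sqrt\lambda}{\sqrt\Lambda+\sqrt\lambda}\int_0^{\Delta/2}\cs^{N-1}t\,dt,\label{eq:band}\\
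\int_0^{\dm}\sn^{N-1}t\,dt&\le\left(1-\frac1\Lambda\right)\int_0^{\Delta}\sn^{N-1}t\,dt.\label{eq:cap}
\end{align}
\end{theorem}
\begin{proof}
Let $\omega$ be smooth, positive, and bounded on a bounded interval $(t_0,t_1)$. Let $G(t)=\int_t^{t_1}\omega$ and $\Gamma>1$. Where it is possible, define $\xi(\eta)<\eta$ by $G(\xi)=\Gamma G(\eta)$. Then
\begin{equation}\label{eq:xi}
\xi'(\eta)=\Gamma\frac{\omega(\eta)}{\omega(\xi)}=\frac{(G/\omega)(\xi)}{(G/\omega)(\eta)}.
\end{equation}
We have $\xi'>1$ if $\omega(\xi)\le\omega(\eta)$. We also have $\xi'>1$ if $\omega$ is log-concave, since then $(G/\omega)(t)=\int_0^{t_1-t}\omega(t+r)/\omega(t)\,dr$ is strictly decreasing.

Inequality~\eqref{eq:band} is trivial if $\lambda=0$, so let $\lambda>0$. Take $\omega=\cs^{N-1}$ on $(-\Delta/2,\Delta/2)$ and any $\Gamma>\sqrt{\Lambda/\lambda}$. Define $D_*$ by $G(-D_*/2)=\Gamma G(D_*/2)$, that is,
\[ \int_0^{D_*/2}\omega=\frac{\Gamma-1}{\Gamma+1}\int_0^{\Delta/2}\omega. \]
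For $D_*\le L\le\Delta$, put $\eta=L/2$ and $D(L)=\eta-\xi(\eta)$, with $\xi(\Delta/2)=\Delta/2$. Then $\abs{\xi}\le\eta$. If $\kappa\le0$ this gives $\omega(\xi)\le\omega(\eta)$, and if $\kappa>0$ the weight $\omega$ is log-concave. So $a=(\xi'-1)/2>0$, and $D$ is a profile. Since $\rho=\eta+\xi$, we have
\[ \sn\rho+\sn D=2\sn\eta\,\cs\xi,\qquad\sn L=2\sn\eta\,\cs\eta. \]
By~\eqref{eq:xi}, $\Phi_L(1,1)=\xi'\omega(\xi)/\omega(\eta)=\Gamma$. Applying the Cauchy-Schwarz inequality to each factor of~\eqref{eq:Phi},
\[ \Phi_L(\nu,\tau)\,\Phi_L(1/\nu,1/\tau)\ge\Phi_L(1,1)^2>\Lambda/\lambda. \]
Thus $D$ is a barrier. We apply Theorem~\ref{thm:modulus} and let $\Gamma\downarrow\sqrt{\Lambda/\lambda}$.

For~\eqref{eq:cap} we may replace $\lambda$ by $0$. Take $\omega=\sn^{N-1}$ on $(0,\Delta)$, which is increasing if $\kappa\le0$ and log-concave if $\kappa>0$. For $\Gamma>\Lambda$, define $D_*$ by $G(0)=\Gamma G(D_*)$, and put $D(L)=L-\xi(L)$. This is a profile, and $\Phi_L(0,0)=\xi'\omega(\xi)/\omega(L)=\Gamma$. We apply Theorem~\ref{thm:modulus} and let $\Gamma\downarrow\Lambda$.
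\end{proof}

The first bound has a form that does not involve the dimension.

\begin{corollary}[Dimension-free bound]\label{cor:free}
Replace conditions (a) and (b) of Hypothesis~\ref{hyp:space} by $\Ric+\nabla^2V\ge K$ and $\diam X\le\Delta$. Then, under Hypothesis~\ref{hyp:data},
\[ \int_0^{\dm/2}e^{-Kt^2/2}\,dt\le\vartheta\int_0^{\Delta/2}e^{-Kt^2/2}\,dt. \]
In particular, $\dm\le\vartheta\diam X$ when $K=0$.
\end{corollary}
\begin{proof}
Let $K'<K$. For all large $N$, Hypothesis~\ref{hyp:space} holds with $\kappa=K'/(N-1)$, and $\cs^{N-1}t\to e^{-K't^2/2}$ uniformly on $[0,\Delta]$ as $N\to\infty$. Pass to the limit in~\eqref{eq:band}, and then let $K'\uparrow K$.
\end{proof}

\subsection{Surfaces}
In two dimensions we can treat $\lambda$ and $\Lambda$ as independent parameters. The barrier comes from the map of $\Sf$ that expands area by a constant factor on one polar cap and contracts it by a constant factor on the complement. For a given profile and $z\in\R^2$, write
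\[ \varphi_L(z)=\log\Phi_L(e^{z_1},e^{z_2}). \]
By~\eqref{eq:Phi}, $\varphi_L$ is convex. The following lemma is proved in Appendix~\ref{app:profile}.

\begin{lemma}[Two-cap profile]\label{lem:twoCap}
Let $(N,\kappa,\Delta)=(2,1,\pi)$ and $\Gamma_1,\Gamma_2>1$. There is a profile with
\begin{equation}\label{eq:Dstar}
\cos\frac{D_*}2=\frac{\sqrt{\Gamma_1}+\sqrt{\Gamma_2}}{1+\sqrt{\Gamma_1\Gamma_2}}
\end{equation}
that has the following property. For each $L\in(D_*,\pi)$, there are $z_0,\zeta\in\R^2$ and $c_1,c_2>0$ such that
\begin{align*}
\varphi_L(z_0)&=\log\Gamma_1,&\nabla\varphi_L(z_0)&=c_1\zeta,\\
\varphi_L(-z_0)&=\log\Gamma_2,&\nabla\varphi_L(-z_0)&=c_2\zeta.
\end{align*}
\end{lemma}

\begin{theorem}[Displacement on surfaces]\label{thm:surface}
Let $X$ be a closed, connected surface with Gauss curvature at least one, and let $m$ be its normalized area. Under Hypothesis~\ref{hyp:data},
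\begin{equation}\label{eq:surface}
\cos\frac{\dm}2\ge\frac{1+\sqrt{\lambda\Lambda}}{\sqrt\lambda+\sqrt\Lambda}.
\end{equation}
Equivalently, $\dm\le2\arctan t_*(\lambda,\Lambda)$.
\end{theorem}
\begin{proof}
The two forms are equivalent because
\[ (\sqrt\lambda+\sqrt\Lambda)^2-(1+\sqrt{\lambda\Lambda})^2=(\Lambda-1)(1-\lambda). \]
If $\lambda=0$, then~\eqref{eq:surface} is~\eqref{eq:cap}. Otherwise, take the profile of Lemma~\ref{lem:twoCap} with $\Gamma_1>\Lambda$ and $\Gamma_2>1/\lambda$. By convexity, for every $z\in\R^2$,
\[ \varphi_L(z)\ge\log\Gamma_1+c_1\zeta\cdot(z-z_0),\qquad\varphi_L(-z)\ge\log\Gamma_2-c_2\zeta\cdot(z-z_0). \]
Depending on the sign of $\zeta\cdot(z-z_0)$, either $\varphi_L(z)>\log\Lambda$ or $\varphi_L(-z)>\log(1/\lambda)$. The profile is therefore a barrier. We apply Theorem~\ref{thm:modulus}, and let $\Gamma_1\downarrow\Lambda$ and $\Gamma_2\downarrow1/\lambda$ in~\eqref{eq:Dstar}.
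\end{proof}

\subsection{Sharpness}
Let $n\ge2$, and let $r(\alpha)$ be the radius of a cap of normalized volume $\alpha$ in $\Sn$. For $0\le\lambda<1<\Lambda$, put
\[ \alpha=\frac{1-\lambda}{\Lambda-\lambda},\qquad d_n(\lambda,\Lambda)=r(\Lambda\alpha)-r(\alpha). \]
The \emph{two-cap data} are $f_2\equiv1$, together with $f_1=\Lambda$ on a cap $E_0$ of volume $\alpha$ and $f_1=\lambda$ elsewhere.

\begin{theorem}[Sharpness and rigidity]\label{thm:sharp}
Let $n\ge2$ and $0\le\lambda<1<\Lambda$, and take $(N,\kappa,\Delta)=(n,1,\pi)$. The following statements hold for every cost in Hypothesis~\ref{hyp:data}.
\begin{enumerate}
\item[(a)] The two-cap data on $\Sn$ give equality in~\eqref{eq:surface} if $n=2$, in~\eqref{eq:band} if $\lambda\Lambda=1$, and in~\eqref{eq:cap} if $\lambda=0$.
\item[(b)] For every $\delta<d_n(\lambda,\Lambda)$, there are smooth positive densities on $\Sn$ that satisfy~\eqref{eq:ratio} and have $d(x,T(x))>\delta$ on a set of positive measure.
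\item[(c)] If equality holds in~\eqref{eq:band} or~\eqref{eq:cap} on a closed manifold $X$ with $\Ric\ge n-1$, then $X$ is isometric to $\Sn$.
\end{enumerate}
\end{theorem}
\begin{proof}
If $f_2\equiv1$ and no mass moves farther than $\delta$, then the mass in $E_0$ must fit in the concentric cap of radius $r(\alpha)+\delta$. Therefore
\[ \operatorname*{ess\,sup}_x\, d(x,T(x))\ge r\left(\int_{E_0}f_1\,dm\right)-r(\alpha). \]
For the two-cap data, the right side is $d_n(\lambda,\Lambda)$. Applying the heat flow to $f_1$ for a short time preserves~\eqref{eq:ratio} and proves (b).

For (a), it is enough to check that $d_n$ equals the upper bound in each case. If $n=2$, a cap of radius $r$ has volume $\sin^2(r/2)$. Since $1-\Lambda\alpha=\lambda(1-\alpha)$, we obtain
\begin{equation}\label{eq:capComputation}
\cos\frac{d_2}2=\sqrt\Lambda\,\alpha+\sqrt\lambda\,(1-\alpha)=\frac{1+\sqrt{\lambda\Lambda}}{\sqrt\lambda+\sqrt\Lambda}.
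\end{equation}
If $\lambda\Lambda=1$, then $\Lambda\alpha=1-\alpha$, so $d_n$ is the width of the equatorial band of volume $1-2\alpha=\vartheta$. If $\lambda=0$, then $d_n=\pi-r(1/\Lambda)=r(1-1/\Lambda)$.

For (c), apply Theorem~\ref{thm:general} again with $\Delta=\diam X$. The right sides of~\eqref{eq:band} and~\eqref{eq:cap} are strictly increasing in $\Delta$, so $\diam X=\pi$. By Cheng's theorem~\cite{Cheng}, a closed manifold with $\Ric\ge n-1$ and diameter $\pi$ is the unit sphere.
\end{proof}

Every value of $\Lambda/\lambda$ occurs with $\lambda\Lambda=1$. Thus, in every dimension, \eqref{eq:band} is the best bound on $\Sn$ in terms of $\Lambda/\lambda$, and~\eqref{eq:cap} is the best in terms of $\Lambda$. One might expect the two-cap data to be extremal for all $\lambda$ and $\Lambda$, as they are on $\Sf$. In Appendix~\ref{app:notCaps} we show that this is false.

\begin{theorem}[Failure of the two-cap bound]\label{thm:notCaps}
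For each $n\ge3$, there are $0<\lambda<1<\Lambda$ and smooth densities on $\Sn$ satisfying~\eqref{eq:ratio} such that $\dm>d_n(\lambda,\Lambda)$ for the squared geodesic cost.
\end{theorem}

\subsection{The gradient constraint}\label{sec:constraint}
We return to equation~\eqref{eq:modified} on $\Sf$, and define
\[ R_*(\lambda,\Lambda)=\begin{cases}2\arctan t_*(\lambda,\Lambda),&c(x,y)=\frac12d(x,y)^2,\\[2pt] \frac12\,t_*(\lambda,\Lambda),&c(x,y)=-\log\norm{x-y}.\end{cases} \]
As in~\cite{HT2}, we handle the logarithmic cost by truncating it. No prior gradient bound is needed for this, because Theorem~\ref{thm:surface} does not depend on the truncation.

\begin{lemma}[Gradient bounds]\label{lem:log}
Under Hypothesis~\ref{hyp:data}(b), either cost has a Lipschitz potential with $\norm{\nabla u}\le R_*$ almost everywhere. If $\lambda<1<\Lambda$ and $R<R_*$, then there are smooth positive densities that satisfy~\eqref{eq:ratio} and have $\max\norm{\nabla u}>R$.
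\end{lemma}
\begin{proof}
For the squared geodesic cost, $\norm{\nabla u}=d(x,T(x))$, and Theorems~\ref{thm:surface} and~\ref{thm:sharp} apply directly.

For the logarithmic cost, replace $y$ by $-y$. This preserves~\eqref{eq:ratio} and turns the cost into $c=\ell(d)$, where
\[ \ell(d)=-\log\left(2\cos\frac d2\right),\qquad\ell'(d)=\frac12\tan\frac d2. \]
Choose $\ell_0$ as in Hypothesis~\ref{hyp:data}(a) such that $\ell_0=\ell$ near $[0,2\arctan t_*]$ and $\ell_0''\le\ell''$ on $[0,\pi)$. Then $c_0=\ell_0(d)\le c$. Let $u$ and $v$ be the potential and its transform for the cost $c_0$, so that
\[ u(x)+v(y)\ge-c_0(x,y)\ge-c(x,y). \]
By Theorem~\ref{thm:surface}, equality in the first inequality implies equality in the second. Hence $u=v^c$, $v=u^c$, and $\partial^cu=\partial^{c_0}u$. The two costs therefore have the same optimal plan, and $u$ is a potential for both. Since $\ell'(2\arctan t_*)=t_*/2$, the claims follow from (F2) and Theorems~\ref{thm:surface} and~\ref{thm:sharp}.
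\end{proof}

\begin{theorem}[Sharp gradient constraint]\label{thm:constraint}
Let $0\le\lambda<1<\Lambda<\infty$, and consider either cost on $\Sf$. Equation~\eqref{eq:modified} has a viscosity solution for all smooth positive densities satisfying~\eqref{eq:ratio} if and only if $R\ge R_*(\lambda,\Lambda)$. In that case, the solutions are exactly the optimal transport potential plus constants.
\end{theorem}
\begin{proof}
Fix smooth positive densities, and let $u$ be the potential from Lemma~\ref{lem:log}. It is smooth by Theorem~\ref{thm:loeper}. If $\max\norm{\nabla u}\le R$, then $u$ solves~\eqref{eq:modified} classically, and hence in the viscosity sense by the monotonicity of the determinant on positive semidefinite matrices.

We claim that every viscosity subsolution $U$ of~\eqref{eq:modified} differs from $u$ by a constant. Granting this, we may use $u$ as a test function at every point, so a subsolution can exist only if $\max\norm{\nabla u}\le R$. The theorem then follows from Lemma~\ref{lem:log}.

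The claim is proved by Hopf's argument. Let $\mu=\max(U-u)$, and suppose that the closed set $\Sigma=\{U-u=\mu\}$ is not all of $\Sf$. Choose a closed cap $B$, with center $z$ and radius $s\in(0,1)$, that meets $\Sigma$ only at one boundary point $x_0$. Let $B'$ be the closed cap of radius $s/2$ about $x_0$, and put
\[ \psi(x)=e^{\beta\cos s}-e^{\beta\,x\cdot z}. \]
This function vanishes on $\partial B$ and is positive outside $B$.

Since $\norm{\nabla u}\le R_*$ and $\nabla^2u+A>0$, the operator $F^+$ is smooth near the jets of $u$. Its linearization $\mathcal L$ at $u$ has a negative definite principal coefficient and no zeroth-order term. The gradient of $x\cdot z$ does not vanish on $B'$, so $\mathcal L\psi>0$ on $B'$ for large $\beta$. It follows that $F^+[u+\epsilon\psi]>0$ on $B'$ for small $\epsilon>0$.

The compact set $\partial B'\cap B$ is disjoint from $\Sigma$, and $\psi>0$ on $\partial B'\setminus B$. For small $\epsilon$, the function $U-u-\epsilon\psi$ is therefore less than $\mu$ on $\partial B'$, while it equals $\mu$ at $x_0$. It has a local maximum in the interior of $B'$, which contradicts the subsolution property.
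\end{proof}

\begin{remark}
For the squared geodesic cost we always have $R_*<\pi$. The constraint can therefore be chosen to exclude the gradients at which $A$ and $H$ are singular. For instance, if $\frac12\le f_1(x)/f_2(y)\le2$, then $R_*\approx0.680$ for this cost and $R_*\approx0.177$ for the logarithmic cost.
\end{remark}

\section{Conclusion}\label{sec:conclusion}
We have found the smallest gradient constraint under which the equation of~\cite{HT} remains solvable for all smooth positive data with given density bounds. For both costs, it comes from a single estimate on the distance travelled by the optimal map. That estimate uses only a lower bound on the curvature, and it also applies when the optimal map is discontinuous.

On surfaces of curvature at least one, the result is sharp for every pair $(\lambda,\Lambda)$. In higher dimensions, it is sharp as a function of $\Lambda/\lambda$ and as a function of $\Lambda$. We have not determined the best bound for an arbitrary pair $(\lambda,\Lambda)$ when $n\ge3$, and Theorem~\ref{thm:notCaps} shows that the two-cap model does not always give it.

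\appendix

\section{The two-cap profile}\label{app:profile}
We prove Lemma~\ref{lem:twoCap}. For $0<D<\pi$, define $p,q\in(0,\pi)$ by
\begin{equation}\label{eq:pq}
\sin\frac{p+D}2=\sqrt{\Gamma_1}\,\sin\frac p2,\qquad\sin\frac{q+D}2=\sqrt{\Gamma_2}\,\sin\frac q2.
\end{equation}
Explicitly, $\cot(p/2)=(\sqrt{\Gamma_1}-\cos(D/2))/\sin(D/2)$, and similarly for $q$. Both functions are smooth and tend to $0$ with $D$. Let $D_*\in(0,\pi)$ be the first value of $D$ at which $p+q+D=\pi$.

At $D=D_*$, equations~\eqref{eq:pq} become
\[ \cos\frac q2=\sqrt{\Gamma_1}\,\sin\frac p2,\qquad\cos\frac p2=\sqrt{\Gamma_2}\,\sin\frac q2. \]
With $\alpha=\sin^2(p/2)$, it follows that $\Gamma_1\alpha+(1-\alpha)/\Gamma_2=1$ and
\[ \cos\frac{D_*}2=\sin\frac{p+q}2=\sqrt{\Gamma_1}\,\alpha+\frac{1-\alpha}{\sqrt{\Gamma_2}}. \]
The computation~\eqref{eq:capComputation}, with $(\lambda,\Lambda)$ replaced by $(1/\Gamma_2,\Gamma_1)$, gives~\eqref{eq:Dstar}.

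Let a dot denote $d/dD$. Logarithmic differentiation of~\eqref{eq:pq} yields
\[ \dot p=\frac{\sin\frac p2\,\cos\frac{p+D}2}{\sin\frac D2},\qquad\dot p+1=\frac{\cos\frac p2\,\sin\frac{p+D}2}{\sin\frac D2}. \]
On $(0,D_*]$ we have $p+D<\pi$. Hence $\dot p>0$, and
\begin{equation}\label{eq:identities}
\frac{\dot p+1}{\dot p}\cdot\frac{\sin(p+D)}{\sin p}=\Gamma_1,\qquad\dot p\,(\dot p+1)=\frac{\sin p\,\sin(p+D)}{4\sin^2(D/2)}.
\end{equation}
The same statements hold for $q$ and $\Gamma_2$. Consequently $L=\pi-p-q$ decreases from $\pi$ to $D_*$ as $D$ runs from $0$ to $D_*$. Its inverse is a profile, with $a=1/(\dot p+\dot q)$.

Fix $L\in(D_*,\pi)$, and set
\[ \nu_0=\frac{\dot q}{\dot p},\qquad\tau_0=\frac{\sin q}{\sin p},\qquad z_0=(\log\nu_0,\log\tau_0). \]
The function $j(t)=\sin(p+t)/\sin p$ solves $j''+j=0$ with $j(0)=1$ and $j(L)=\tau_0$. The two factors of $\Phi_L(\nu_0,\tau_0)$ are therefore
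\[ 1+a+a\nu_0=\frac{\dot p+1}{\dot p},\qquad\frac{\sin\rho+\tau_0\sin D}{\sin L}=j(D)=\frac{\sin(p+D)}{\sin p}. \]
The first identity in~\eqref{eq:identities} gives $\varphi_L(z_0)=\log\Gamma_1$. The second gives
\[ \nabla\varphi_L(z_0)=\left(\frac{a\dot q}{\dot p+1},\ \frac{\sin q\,\sin D}{\sin L\,\sin(p+D)}\right)=\frac{\zeta}{\sin p\,\sin(p+D)}, \]
where
\[ \zeta=\left(4a\dot p\dot q\sin^2\frac D2,\ \frac{\sin p\,\sin q\,\sin D}{\sin L}\right). \]
Exchanging $p$ and $q$ replaces $z_0$ by $-z_0$, and leaves $\varphi_L$ and $\zeta$ unchanged. Thus $\varphi_L(-z_0)=\log\Gamma_2$ and $\nabla\varphi_L(-z_0)=\zeta/(\sin q\,\sin(q+D))$. \qed

\section{Caps in higher dimensions}\label{app:notCaps}
We prove Theorem~\ref{thm:notCaps} by linearizing at the identity map. Fix $\alpha\in(0,1/2)$, and take $\lambda=1-\epsilon\alpha$ and $\Lambda=1+\epsilon(1-\alpha)$. Let $\mathcal V(s)$ be the normalized volume of a cap of radius $s$. Then
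\[ d_n(\lambda,\Lambda)=\epsilon I_0+O(\epsilon^2),\qquad I_0=\frac{\alpha(1-\alpha)}{\mathcal V'(r(\alpha))}. \]

Let $E_0$ be a cap of volume $\alpha$. Fix $x_0\in\partial E_0$, and let $e$ be the outer unit normal there. For a bounded function $g$ of mean zero, let $\psi_g$ be the mean-zero solution of $\operatorname{div}\nabla\psi_g=g$. Differentiating the Green's function gives
\[ \nabla\psi_g(x_0)\cdot e=\int_{\Sn}\mathcal K g\,dm,\qquad\mathcal K(z)=-\frac{1-\mathcal V(s)}{\mathcal V'(s)}\cos\theta. \]
Here $s=d(x_0,z)$, and $\theta$ is the angle at $x_0$ between $e$ and the direction of $z$. The kernel $\mathcal K$ is integrable and has mean zero. Taking $g=\mathbf 1_{E_0}-\alpha$ and applying the divergence theorem on $E_0$, we find that $\int_{E_0}\mathcal K\,dm=I_0$.

The level sets of $\mathcal K$ are null. Among sets $E$ of volume $\alpha$, the integral $\int_E\mathcal K\,dm$ is therefore maximized by a superlevel set $E_1$ of $\mathcal K$, uniquely up to null sets. If $E_1=E_0$ up to a null set, then $\mathcal K$ is constant on $\partial E_0\setminus\{x_0\}$ by continuity. However, the spherical law of cosines gives
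\[ -\cos\theta=\cot r(\alpha)\,\tan\frac s2\quad\text{on }\partial E_0. \]
Since $r(\alpha)<\pi/2$, the kernel is comparable to $s^{2-n}$ along $\partial E_0$ as $s\to0$, and this is unbounded when $n\ge3$. Hence $\int_{E_1}\mathcal K\,dm>I_0$. Applying the heat flow to $\mathbf 1_{E_1}-\alpha$ for a short time, we obtain a smooth function $g$ of mean zero with
\[ -\alpha\le g\le1-\alpha,\qquad\nabla\psi_g(x_0)\cdot e>I_0. \]

The densities $f_1=1+\epsilon g$ and $f_2\equiv1$ satisfy~\eqref{eq:ratio}. Near $u=0$, the operator $u\mapsto\det d(\exp\nabla u)-1$ is a smooth map between the mean-zero subspaces of $C^{2,1/2}(\Sn)$ and $C^{0,1/2}(\Sn)$. Its differential at $0$ is the Laplacian. By the inverse function theorem, for small $\epsilon$ there is a function
\[ u=\epsilon\psi_g+O(\epsilon^2)\quad\text{in }C^{2,1/2}(\Sn) \]
such that the diffeomorphism $\exp\nabla u$ pushes $f_1$ forward to $f_2$. On a closed manifold, every function of sufficiently small $C^2$ norm is $c$-convex for the squared geodesic cost~\cite[Theorem~13.5]{Villani}. So this diffeomorphism is the optimal map, and for small $\epsilon$,
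\[ \dm\ge\norm{\nabla u(x_0)}\ge\epsilon\,\nabla\psi_g(x_0)\cdot e-O(\epsilon^2)>d_n(\lambda,\Lambda). \]
This completes the proof. \qed

\end{document}
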